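# How many low-rank experts make one regression? The exact trade-off between rank and number of components in Gaussian mixtures of experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model selection procedures for high-dimensional mixtures of experts (MoE) choose the number $K$ of experts together with their rank $R$. We ask how far the first can compensate for the second. For a Gaussian linear regression of rank $n$, we determine the smallest Kullback–Leibler error of a mixture of $K$ Gaussian experts of rank $R$. It is given by an explicit convex program in the canonical correlations $\rho_1,\dots,\rho_n$. The program reduces to reduced-rank regression when $K=1$ and to relaxed Wyner common information when $R=0$. For Gaussian covariates, the lower bound has no remainder and holds for arbitrary gates and nonlinear means. Softmax gates of degree two attain it up to an error, in $\ln K$ and in the loss, of order $\sqrt{n\ln n}$, or $\ln n$ when the correlations are equal. Gates of lower degree can be worse at the leading order $n$. In particular, with constant weights, no number of components compensates for a rank below Pillai's trace $\sum_i\rho_i^2$, and we compute the error that remains.

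**Keywords:** Mixture of experts, mixture of regressions, low rank estimation, approximation error, canonical correlations, common information, non-asymptotic theory.

## 1. Introduction

This paper determines the rate at which experts can be exchanged for rank. The question is suggested by Nguyen, Nguyen, Nguyen and Chamroukhi (2023), hereafter NNNC. They select the number of experts, the degree of the gates and the ranks of the regression matrices with one penalized likelihood criterion. Their oracle inequality bounds the risk by the best sum of a penalty and a bias. The penalty is explicit. The bias, which is the Kullback–Leibler (KL) distance from the truth to a model, is left unevaluated.

### 1.1. MoE models with low-rank experts

**Definition of the models.** Given a covariate $X\in\mathbb R^P$ and a response $Y\in\mathbb R^Q$, a Gaussian MoE (Jacobs et al., 1991) is a conditional density
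$$
s(y\mid x)=\sum_{k=1}^K g_k(x)\,\phi\big(y;v_k(x),\Sigma_k\big),\qquad g_k\ge0,\quad \sum_kg_k=1. \tag{1}
$$
We say that expert $k$ has *rank at most $R$* if $v_k$ takes its values in an affine subspace of dimension at most $R$. The polynomial experts of NNNC, whose coefficient matrices have ranks $R_{kd}$, have rank at most $\sum_dR_{kd}$.

**Motivation for a single regression as target.** Suppose that the truth is one linear regression of rank $n>R$. There are no clusters to discover, so any gain from taking $K>1$ comes from replacing the missing rank. Such a gain is possible because different experts can use different subspaces, and because their intercepts can quantize the directions that their slopes ignore. This setting gives a version, with complexity measured by rank, of a question discussed by Mendes and Jiang (2012) and by NNNC: should a budget be spent on more experts or on richer ones?

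### 1.2. Related works

The case $K=1$ is reduced-rank regression (Anderson, 1951; Izenman, 1975). Rank selection was extended to mixtures with constant weights by Devijver (2017), and to softmax gates by NNNC. Approximation rates for MoE models (Jiang and Tanner, 1999; Norets, 2010; Mendes and Jiang, 2012) and for Gaussian location mixtures (Ma et al., 2024) concern a fixed dimension and do not involve ranks.

The closest exact result comes from information theory. Experts of rank zero make $X$ and $Y$ independent given the label, which is the setting of Wyner's (1975) common information. Its Gaussian value was found by Xu et al. (2013) and Satpathy and Cuff (2015). Sula and Gastpar (2019) computed the relaxed version, in which some conditional dependence is allowed. Their formula is the case $R=0$ of ours. Hanna et al. (2023) count the real coordinates that must be shared when a variable of arbitrary finite entropy is available as well. That count is zero for the nondegenerate laws considered here.

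For neural MoE layers, Boix-Adserà (2025), building on Boix-Adserà and Rigollet (2025), proved that the identity map of a $d$-dimensional Gaussian input cannot be approximated in squared error with fewer than $d/2$ active neurons and at most $e^{cd}$ hard routing patterns, for some $c>0$. He et al. (2026) separate affine from quadratic gates on a target with a curved boundary between two regimes. To our knowledge, the KL error has not been determined when both $K>1$ and $R>0$.

### 1.3. Main contributions

Theorem 1 gives the bias for all $K$, $R$ and canonical correlations, and shows that gates of degree two are as good as arbitrary gates. Corollary 3 exhibits an effect absent at rank zero. There, $K$ experts lower the bias by at most $\ln K$, whereas at rank proportional to $n$ they can lower it by order $\sqrt{n\ln K}$. We find the sharp constant.

Theorem 4 gives the bias of mixtures with constant weights and any number of components, and identifies Pillai's trace as the critical rank. Theorem 5 shows that affine gates remove this obstruction but remain strictly worse than quadratic gates.

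**Notations.** We write $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$, and $|\cdot|$ for the Euclidean norm. Relative entropy, differential entropy and mutual information are $\mathrm{KL}(\cdot\|\cdot)$, $h$ and $I$. The divergence between Bernoulli laws is $\mathrm{kl}(p\|p')$, and $\mathrm B$ is the beta function. We put
$$
\Lambda(t)=\ln\cosh t,\qquad H(t)=\begin{pmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{pmatrix}.
$$
Thus $\det H(t)=1$ and $H(t)H(t')=H(t+t')$. A Gaussian pair with correlation $\tanh t$ has mutual information $\Lambda(t)$. The letter $C$ denotes constants that may change from line to line. They depend only on an upper bound, smaller than one, for the largest canonical correlation.

**Paper organization.** Section 2 defines the target and the collections of models. Section 3 states the results, and Section 4 lists what remains open. The theorems are proved in Appendices A and B, and the lemmas in Appendix C.

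## 2. Collections of low-rank MoE models

### 2.1. The target and its canonical form

Let $X$ have a nonsingular covariance matrix $\Sigma_X$, and let
$$
s_0(y\mid x)=\phi(y;\upsilon+\Upsilon x,\Sigma),\qquad \operatorname{rank}\Upsilon=n\ge1.
$$
Let $\sigma_1\ge\dots\ge\sigma_n$ be the nonzero singular values of $\Sigma^{-1/2}\Upsilon\Sigma_X^{1/2}$, and write $\sigma_i=\sinh z_i$. The canonical correlations of $(X,Y)$ are $\rho_i=\tanh z_i$.

All the collections below are invariant under invertible affine changes of $x$ and of $y$. We may therefore assume that $X$ is centered with covariance $I_P$ and that
$$
Y_i=\sigma_iX_i+\zeta_i\quad(i\le n),\qquad Y_i=\zeta_i\quad(i>n), \tag{2}
$$
where $\zeta\sim N(0,I_Q)$ is independent of $X$.

Let $\Delta$ be the relative entropy of the law of $(X_1,\dots,X_n)$ with respect to $N(0,I_n)$. We assume that it is finite. It vanishes for Gaussian covariates. It can also be small for bounded covariates, which NNNC require. If the original covariate is uniform on the ball inscribed in $[0,1]^P$, then data processing and Stirling's formula give $\Delta\le\frac12\ln(\pi P)$.

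### 2.2. Collections of models and their bias

Let $K\ge1$ and $0\le R\le n$ be integers. We consider densities (1) with at most $K$ experts, each of rank at most $R$, and with unrestricted positive definite $\Sigma_k$.

- The collection $\mathcal S_\infty(K,R)$ allows all measurable gates and means.
- For $D\in\{0,1,2\}$, the collection $\mathcal S_D(K,R)$ has affine means and softmax gates $g_k\propto e^{w_k}$, where the $w_k$ are polynomials of total degree at most $D$.

Thus $\mathcal S_0$ consists of mixtures of regressions, and $\mathcal S_2$ uses the monomial gates in equation (25) of NNNC. The bias is
$$
\mathcal B_D(K,R)=\inf_{s\in\mathcal S_D(K,R)}\mathrm{KL}(s_0,s),\qquad \mathrm{KL}(s_0,s)=\mathbb E\ln\frac{s_0(Y\mid X)}{s(Y\mid X)}.
$$
For identically distributed covariates, this loss is the tensorized KL divergence of NNNC.

A lower bound on $\mathcal B_\infty$ applies to every model of NNNC with at most $K$ experts and $\sum_dR_{kd}\le R$, whatever its degrees, blocks and variables. Our upper bounds impose neither a block structure nor bounds on the coefficients.

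## 3. Main theoretical results

### 3.1. A convex program

For $q\in[0,1]$ and $\delta\in\mathbb R$, define
$$
r(q,\delta)=\sup_{t\ge0}\big\{q\Lambda(t+\delta)-\Lambda(t)\big\}. \tag{3}
$$
We have $r(q,0)=r(0,\delta)=0$, and $r(1,\delta)=\delta$ for $\delta\ge0$. For $L\ge0$, let
$$
V(L,R)=\min\Big\{\sum_{i=1}^nq_i\Lambda(z_i-\delta_i)\ :\ \sum_{i=1}^n(1-q_i)\le R,\ \ \sum_{i=1}^nr(q_i,\delta_i)\le L\Big\}, \tag{4}
$$
where $q_i\in[0,1]$ and $\delta_i\in[0,z_i]$. The minimum exists because $r$ is lower semicontinuous. The program is convex in the variables $(q_i,q_i\delta_i)$, because the perspective of a convex function is convex.

Informally, $1-q_i$ is the share of the $i$th canonical direction that a typical slope carries. On the remaining share, knowing the label lowers the correlation from $\tanh z_i$ to $\tanh(z_i-\delta_i)$. This multiplies the required number of experts by $e^{r(q_i,\delta_i)}$.

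### 3.2. The trade-off between experts and rank

Let $M$ be the number of distinct values among $\rho_1,\dots,\rho_n$. In all statements,
$$
\varepsilon=C\min\Big\{M\ln(en),\ \sqrt{n\ln(en)}\Big\}
$$
with $C$ large enough.

**Theorem 1** *For all $K\ge1$ and $0\le R\le n$,*
$$
V(\ln K+\Delta,R)\ \le\ \mathcal B_\infty(K,R)\ \le\ \mathcal B_2(K,R)\ \le\ V\big((\ln K-\varepsilon)_+,R\big)+\varepsilon+C\Delta .
$$

**Remark 2** *The two known cases are the edges of (4). Since $r(q,\delta)\ge q\Lambda(\delta)$, we have $V(0,R)=\sum_{i>R}\Lambda(z_i)$, the error of reduced-rank regression. For $R=0$, all $q_i$ equal one, and $V(\cdot,0)$ is the inverse of the function in Theorem 7 of Sula and Gastpar (2019).*

*When all $z_i$ equal $z$ and $q=1-R/n$, convexity and symmetry solve the program:*
$$
V\big(n\,r(q,\delta),R\big)=nq\,\Lambda(z-\delta),\qquad 0\le\delta\le z. \tag{5}
$$
*The value reaches zero at $L=n\,r(q,z)$. Fitting $R$ fixed directions and applying Wyner's construction to the others would cost $nqz$ instead. For $\rho=1/2$ and $R=n/2$, the two numbers of experts are about $e^{0.120n}$ and $e^{0.275n}$.*

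**Corollary 3** *Let $X$ be Gaussian.*

*(a) For all $K$ and $R$,*
$$
\mathcal B_\infty(1,R)-\mathcal B_\infty(K,R)\le\rho_1\big(\ln K+\sqrt{2R\ln K}\big).
$$

*(b) Let all $\rho_i$ equal a fixed $\rho$. Let $n\to\infty$ with $R/n\to p\in(0,1)$, $\ln K/\ln n\to\infty$ and $\ln K/n\to0$. Then, for $D\in\{2,\infty\}$,*
$$
\mathcal B_D(1,R)-\mathcal B_D(K,R)\sim\rho\sqrt{2p(1-p)\,n\ln K}.
$$

Part (a) answers the budget question for equal correlations. Let $2\le K\le n/R$. One affine expert of rank $KR$ has fewer parameters than $K$ affine experts of rank $R$. Relative to one expert of rank $R$, it lowers the bias by $(K-1)R\Lambda(z)\ge(K-1)R\rho^2/2$. This exceeds the bound in (a) as soon as $R\rho^2\ge12$.

### 3.3. The role of the gate

Define
$$
V_0(R)=\frac12\min\Big\{\sum_{i=1}^n\mathrm{kl}(p_i\|\rho_i^2)\ :\ 0\le p_i\le\rho_i^2,\ \ \sum_{i=1}^np_i\le R\Big\}.
$$
This vanishes exactly when $R\ge\sum_i\rho_i^2$, the population version of the trace statistic of Pillai (1955).

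**Theorem 4** *Let $X$ be Gaussian. For all $0\le R\le n$,*
$$
V_0(R)\le\inf_{K\ge1}\mathcal B_0(K,R)\le V_0(R)+\varepsilon .
$$

**Theorem 5** *Let $X$ be Gaussian.*

*(a) If $\ln K\ge\sum_{i>R}z_i+\varepsilon$, then $\mathcal B_1(K,R)\le\varepsilon$.*

*(b) Let all $z_i$ equal $z$, and let $0<R<n$, $q=1-R/n$ and $0<\delta<z$. Let $t>0$ solve $\tanh t=q\tanh(t+\delta)$, and put*
$$
L=n\,r(q,\delta),\qquad c=\frac{\cosh t\,\cosh(z+t)}{\cosh z}>1,\qquad\lambda=\frac{\tanh(z-\delta)}{\tanh(t+\delta)}>0 .
$$
*If $\ln K\le L$, then*
$$
\mathcal B_1(K,R)\ge V(L,R)+\frac{\lambda(\sqrt c-1)^2}{2(c+\lambda)}\,R .
$$

**Remark 6** *For fixed $z$, $q$ and $\delta$, the gap in (b) is proportional to $n$, whereas $\varepsilon=O(\ln n)$. Degree two is therefore both necessary and sufficient for an optimal gate, although the target is linear.*

*For Gaussian $X$, the results also cover variable selection. A model that uses only $X_J$ has loss $I(Y;X\mid X_J)$ plus its loss for the regression of $Y$ on $X_J$. The theorems apply to the second term, with the canonical correlations of $(X_J,Y)$.*

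**Main challenges in the proofs.** Each expert chooses its own subspace, which need not be aligned with the canonical directions. The problem therefore does not split into $n$ scalar problems, as it does for $R=0$. We compare all experts with one reference Gaussian whose correlations are larger than the true ones. Eigenvalue interlacing then removes the dependence on the subspaces, and a minimax argument over the reference produces the fractional variables $q_i$. For the upper bound we use random subspaces and estimate their chance of success directly, which keeps the remainder logarithmic in each group of equal correlations.

## 4. Conclusion and perspectives

For a Gaussian regression target, we have evaluated the bias that joint selection of $K$ and $R$ must balance against the penalty. The results determine its leading term and do not describe its decay below the level $\varepsilon$. We have not found the exact trade-off for affine gates, for polynomial gates without cross terms, or for constant weights with a prescribed $K$. These three cases remain open.

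## References

T. W. Anderson. Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Annals of Mathematical Statistics*, 22, 1951.

E. Boix-Adserà. Secret mixtures of experts inside your LLM. arXiv:2512.18452, 2025.

E. Boix-Adserà and P. Rigollet. The power of fine-grained experts: Granularity boosts expressivity in mixture of experts. arXiv:2505.06839, 2025.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

W. Dai, Y. Liu, and B. Rider. Quantization bounds on Grassmann manifolds and applications to MIMO communications. *IEEE Transactions on Information Theory*, 54, 2008.

E. Devijver. Joint rank and variable selection for parsimonious estimation in a high-dimensional finite mixture regression model. *Journal of Multivariate Analysis*, 157, 2017.

O. Hanna, X. Li, S. Diggavi, and C. Fragouli. Common information dimension. arXiv:2305.06469, 2023.

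S. He, B. Yang, J. Hu, Z. Gao, and Y. Yang. Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501, 2026.

A. J. Izenman. Reduced-rank regression for the multivariate linear model. *Journal of Multivariate Analysis*, 5, 1975.

R. A. Jacobs, M. I. Jordan, S. J. Nowlan, and G. E. Hinton. Adaptive mixtures of local experts. *Neural Computation*, 3, 1991.

W. Jiang and M. A. Tanner. Hierarchical mixtures-of-experts for exponential family regression models: approximation and maximum likelihood estimation. *Annals of Statistics*, 27, 1999.

Y. Ma, Y. Wu, and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

E. F. Mendes and W. Jiang. On convergence rates of mixtures of polynomial experts. *Neural Computation*, 24, 2012.

T. Nguyen, D. N. Nguyen, H. D. Nguyen, and F. Chamroukhi. A non-asymptotic theory for model selection in high-dimensional mixture of experts via joint rank and variable selection. Preprint, 2023.

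A. Norets. Approximation of conditional densities by smooth mixtures of regressions. *Annals of Statistics*, 38, 2010.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173, 2000.

K. C. S. Pillai. Some new test criteria in multivariate analysis. *Annals of Mathematical Statistics*, 26, 1955.

S. Satpathy and P. Cuff. Gaussian secure source coding and Wyner's common information. *IEEE International Symposium on Information Theory*, 2015.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

E. Sula and M. Gastpar. On Wyner's common information in the Gaussian case. arXiv:1912.07083, 2019.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21, 1975.

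G. Xu, W. Liu, and B. Chen. Wyner's common information: Generalizations and a new lossy source coding interpretation. arXiv:1301.2237, 2013.

L. Xu, M. I. Jordan, and G. E. Hinton. An alternative model for mixtures of experts. *Advances in Neural Information Processing Systems*, 7, 1995.

## Appendix A. Proof of Theorem 1

**Sketch of the proof.** For the lower bound we attach a latent label to the true data and, as in Wyner's converse, bound its information by $\ln K$. This reduces the problem to one about covariance matrices. For the upper bound we approximate the joint law by a Gaussian mixture and condition on the covariate, a construction of gates due to Xu et al. (1995). The components come from a random code of subspaces, as in Grassmannian quantization (Dai et al., 2008).

For $i\le n$, put $\tilde X_i=(\cosh z_i)^{1/2}X_i$ and $\tilde Y_i=(\cosh z_i)^{-1/2}Y_i$. Let $W$ collect the $n$ pairs $(\tilde X_i,\tilde Y_i)$. By (2),
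$$
\operatorname{Cov}W=G:=\bigoplus_iH(z_i),\qquad h(W)=n\ln(2\pi e)-\Delta. \tag{6}
$$
We shall repeatedly use the following identity, in which $u=\tanh t$:
$$
q\Lambda(t+\delta)-\Lambda(t)=q\ln(\cosh\delta+u\sinh\delta)+\frac{1-q}2\ln(1-u^2). \tag{7}
$$
Its right side is concave in $u$.

### A.1. The lower bound

We need a comparison between Gaussian laws, proved in Appendix C.1.

**Lemma 7** *Let $\mu$ and $\nu$ be nondegenerate centered Gaussian laws of a vector $(X'',X_1',Y_1',\dots,X_m',Y_m')$, where $X''$ may be a vector. Suppose that under $\nu$, the vector $X''$ and the $m$ pairs are independent, and pair $j$ has correlation $\tanh y_j'$. Then there are real numbers $w_1,\dots,w_m$ such that*
$$
I_\mu(X'',X';Y')\ge\sum_j\Lambda(w_j),\qquad
\mathrm{KL}(\mu\|\nu)\ge\mathrm{KL}(\mu_{X''}\|\nu_{X''})+\sum_j\Lambda(y_j'-w_j).
$$

Since $V(L,n)=0$, assume $R<n$. Take $s\in\mathcal S_\infty(K,R)$ with $\kappa=\mathrm{KL}(s_0,s)<\infty$, write $\phi_k(y\mid x)$ for its experts, and put $L=\ln K+\Delta$.

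**Step 1: A latent label.** With $(X,Y)$ drawn from the true law, define $Z$ by
$$
\mathbb P(Z=k\mid X,Y)=g_k(X)\phi_k(Y\mid X)/s(Y\mid X).
$$
Let $\pi_k=\mathbb P(Z=k)$, and discard labels with $\pi_k=0$. The law of $(X,Y,Z)$ has density $s_0/s$ with respect to $P_X(dx)g_k(x)\phi_k(y\mid x)\,dy$. The chain rule gives
$$
\kappa=\mathrm{KL}(P_{XZ}\|P_Xg)+\sum_k\pi_k\,\mathrm{KL}(P_{XY\mid k}\|P_{X\mid k}\phi_k).
$$
Let $G_k=\operatorname{Cov}(W\mid Z=k)$. These matrices are positive definite because $W$ has a density, and $\sum_k\pi_kG_k\preceq G$.

By the rank constraint, there is an $(n-R)\times n$ matrix $A_k$ with orthonormal rows such that, under $\phi_k(\cdot\mid x)$, the vector $A_k\tilde Y$ has a Gaussian density $\psi_k$ that does not depend on $x$. By data processing,
$$
\mathrm{KL}(P_{XY\mid k}\|P_{X\mid k}\phi_k)\ge\mathbb E\big[-\ln\psi_k(A_k\tilde Y)\mid Z=k\big]-h(A_k\tilde Y\mid\tilde X,Z=k).
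$$
The first term is at least the entropy of $A_k\tilde Y$ under $N(0,G_k)$. The conditional entropy is at most its value under $N(0,G_k)$. Let $I_k$ be the mutual information of $\tilde X$ and $A_k\tilde Y$ under this Gaussian law. Then
$$
\kappa\ge\mathrm{KL}(P_{XZ}\|P_Xg)+\sum_k\pi_kI_k. \tag{8}
$$

**Step 2: A reference Gaussian.** By (6) and the maximum entropy property of Gaussians,
$$
\ln K\ge I(W;Z)\ge-\Delta-\frac12\sum_k\pi_k\ln\det G_k .
$$
Fix $t\in[0,\infty)^n$. Put $y_i=z_i+t_i$ and $\Gamma_t=\bigoplus_i\cosh(t_i)H(y_i)$. Then $\operatorname{tr}(\Gamma_t^{-1}G)=2n$ and $\ln\det\Gamma_t=2\sum_i\Lambda(t_i)$. The formula for the divergence between Gaussians gives
$$
\sum_k\pi_k\,\mathrm{KL}\big(N(0,G_k)\|N(0,\Gamma_t)\big)\le L+\sum_{i=1}^n\Lambda(t_i). \tag{9}
$$

**Step 3: Removing the subspaces.** Under $N(0,\Gamma_t)$, let $\tanh y_{k1}'\ge\dots\ge\tanh y_{k,n-R}'$ be the canonical correlations of $\tilde X$ and $A_k\tilde Y$. Their squares are the eigenvalues of a compression of $\operatorname{diag}(\tanh^2y_i)$ to a subspace of dimension $n-R$. By Cauchy's interlacing theorem,
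$$
y_{kj}'\ge y_{(j+R)},
$$
where $y_{(1)}\ge\dots\ge y_{(n)}$ are the ordered $y_i$.

Apply Lemma 7 to the corresponding canonical variates, with $\mu$ and $\nu$ induced by $N(0,G_k)$ and $N(0,\Gamma_t)$. Together with (8), (9) and data processing, it gives numbers $w_{kj}$ with
$$
\sum_{k,j}\pi_k\Lambda(w_{kj})\le\kappa,\qquad\sum_{k,j}\pi_k\Lambda(y_{kj}'-w_{kj})\le L+\sum_i\Lambda(t_i).
$$
Replace $y_{kj}'$ by $y_{(j+R)}$ and $w_{kj}$ by $\min(w_{kj},y_{(j+R)})$. Neither left side increases. Now average over $k$, using the convexity of $\Lambda$. We obtain a set $E\subset[n]$ of size $n-R$ and numbers $(w_i)_{i\in E}$, both depending on $t$, such that
$$
\sum_{i\in E}\Lambda(w_i)\le\kappa,\qquad\sum_{i\in E}\Lambda(z_i+t_i-w_i)-\sum_{i=1}^n\Lambda(t_i)\le L. \tag{10}
$$

**Step 4: Minimax.** Put $\bar\Lambda(q,m)=q\Lambda(m/q)$ for $q>0$ and $\bar\Lambda(0,m)=|m|$. This function is continuous and convex on $[0,1]\times\mathbb R$, and it is at least $|m|-\ln2$. Hence
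$$
\mathcal C=\Big\{(q,m)\in[0,1]^n\times\mathbb R^n:\ \sum_i(1-q_i)\le R,\ \ \sum_i\bar\Lambda(q_i,m_i)\le\kappa\Big\}
$$
is compact and convex. For $u\in[0,1)^n$ and $t_i=\operatorname{artanh}u_i$, let
$$
F(q,m;u)=\sum_i\Big[\bar\Lambda\big(q_i,\,q_i(z_i+t_i)-m_i\big)-\Lambda(t_i)\Big].
$$
The function $F$ is continuous and convex in $(q,m)$. It is concave in $u$ by (7), a term with $q_i=0$ being $|m_i|+\frac12\ln(1-u_i^2)$.

Take $(q_i,m_i)=(1,w_i)$ on $E$ and $(0,0)$ elsewhere. Then (10) shows that $\min_{\mathcal C}F(\cdot\,;u)\le L$ for every $u$. By Sion's (1958) theorem, the minimum and supremum of a continuous convex–concave function on a product of convex sets can be exchanged when the minimum is over a compact set. So one point $(q,m)\in\mathcal C$ satisfies $\sup_uF(q,m;u)\le L$.

Set $\delta_i=z_i-m_i/q_i$ if $q_i>0$, and $\delta_i=0$ otherwise. Then
$$
\sum_ir(q_i,\delta_i)\le L,\qquad\sum_iq_i\Lambda(z_i-\delta_i)\le\kappa .
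$$
Projecting $\delta_i$ onto $[0,z_i]$ increases neither sum, since $r(q,\cdot)$ is nonnegative, zero at the origin and nondecreasing on $[0,\infty)$. Therefore $V(L,R)\le\kappa$. ∎

### A.2. The upper bound

The next lemma treats one group of equal correlations. It is proved in Appendix C.2.

**Lemma 8** *Let $(\tilde X,\tilde Y)\in\mathbb R^b\times\mathbb R^b$ be centered and have a density. Suppose its $b$ pairs are uncorrelated with each other and have covariance $H(z)$. Put*
$$
S_\pm=\frac{\tilde X\pm\tilde Y}{\sqrt2},\qquad\xi=\frac{\langle S_+,S_-\rangle^2}{|S_+|^2}+\big(|S_+|-\sqrt{be^z}\big)^2 .
$$
*Let $j\in\{0,\dots,b\}$, $q=1-j/b$ and $0\le\delta\le z$. There is a uniform mixture $f$ of at most $(eb)^Ce^{b\,r(q,\delta)}$ nondegenerate Gaussians, each with cross-covariance of rank at most $j$, such that*
$$
\mathbb E\big[-\ln f(\tilde X,\tilde Y)\big]\le b\ln(2\pi e)+bq\Lambda(z-\delta)+C\ln(eb)+C\,\mathbb E\xi .
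$$
*If $j=0$, all components have the same covariance matrix.*

If $\ln K\le\varepsilon$, use one expert that keeps the first $R$ equations of (2) and models every other response by a centered Gaussian with the correct variance. Its loss is $V(0,R)$. Otherwise put $L=\ln K-\varepsilon$.

**Step 1: Rounding the ranks.** Group the indices according to the $M$ values of $z_i$. By convexity, (4) has a minimizer that is constant on each group. For a group of size $b$ with values $(z,q,\delta)$, put $j=\lfloor(1-q)b\rfloor$ and $q'=1-j/b$. The integers $j$ sum to at most $R$, and $0\le q'-q\le1/b$.

Replacing $q$ by $q'$ raises the group's loss by at most $\Lambda(z)$. Since $r(\cdot,\delta)$ is convex and nondecreasing,
$$
b\,[r(q',\delta)-r(q,\delta)]\le b\,[\delta-r(1-1/b,\delta)]\le\delta+1+\tfrac12\ln b .
$$
For the last inequality, take $u=1-1/b$ in (7), and use $\cosh\delta+u\sinh\delta\ge e^{\delta-1/b}$ and $1-u^2\ge1/b$.

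**Step 2: Assembling the groups.** Apply Lemma 8 to each group, and let $f$ be the product of the resulting mixtures. It has at most $\exp(L+CM\ln(en))$ Gaussian components $f_k$, each with cross-covariance of rank at most $R$.

Under $N(0,G)$, the variables $\xi$ of the groups are independent. Each satisfies $\mathbb Ee^{\xi/C}\le2$, because its first term is the square of an $N(0,e^{-z})$ variable and its second is the square of a variable with dimension-free sub-Gaussian norm (Vershynin, 2018, Theorem 3.1.1). Moreover, $\mathrm{KL}(P_W\|N(0,G))=\Delta$. The Donsker–Varadhan inequality
$$
\mathbb E_\mu\Phi\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^\Phi \tag{11}
$$
thus bounds the sum of the $\mathbb E\xi$ by $C(\Delta+M)$. With (6), we get
$$
\mathrm{KL}(P_W\|f)\le V(L,R)+CM\ln(en)+C\Delta .
$$

The conditional density $f(\tilde y\mid\tilde x)$ is an MoE. Its gates are proportional to the Gaussian marginals $f_k(\tilde x)$, so they are softmax gates of degree two. Its experts are affine, and their slopes have rank at most $R$. Multiply it by the standard Gaussian density of $(y_i)_{i>n}$. By the chain rule, the resulting model has loss at most $\mathrm{KL}(P_W\|f)$. This proves the bound with $\varepsilon=CM\ln(en)$.

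**Step 3: Rounding the correlations.** Each $\mathcal B_D(K,R)$ is nondecreasing in every $\sigma_i$. Indeed, let $Y'$ follow (2) with $\sigma_i'\ge\sigma_i$, and put
$$
Y_i=(\sigma_i/\sigma_i')\,Y_i'+(1-\sigma_i^2/\sigma_i'^2)^{1/2}\,\zeta_i'\qquad(i\le n),
$$
with fresh standard Gaussian noise $\zeta'$. Then $Y$ follows (2) with the $\sigma_i$. Applying the same channel to a model preserves its collection and does not increase its loss.

Round each $z_i$ up to a multiple of $\eta=\sqrt{\ln(en)/n}\le1$. At most $C/\eta$ values remain. The value $V$ increases by at most $n\eta$, since $\Lambda$ is 1-Lipschitz. Steps 1 and 2 now give the bound with $\varepsilon=C\sqrt{n\ln(en)}$. ∎

### A.3. Proof of Corollary 3

By the lower bound and the single expert above, $\mathcal B_D(1,R)=V(0,R)$.

(a) Let $(q_i,\delta_i)$ be feasible in (4) with $L=\ln K$. For $u=\tanh t\in(0,1)$, convexity gives $r(q_i,\delta_i)\ge uq_i\delta_i-(1-q_i)\Lambda(t)$. Also $\Lambda(t)\le u^2/(2(1-u))$. Hence
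$$
\sum_iq_i\delta_i\le\inf_{0<u<1}\Big\{\frac Lu+\frac{Ru}{2(1-u)}\Big\}=L+\sqrt{2RL}.
$$
The claim follows from $\Lambda(z_i-\delta_i)\ge\Lambda(z_i)-\rho_1\delta_i$ and $\sum_iq_i\Lambda(z_i)\ge V(0,R)$.

(b) For $q<1$, the maximizer in (3) satisfies $\tanh t=q\tanh(t+\delta)\le q(\tanh t+\delta)$. So $t=O(\delta)$ as $\delta\to0$, and Taylor expansion gives
$$
r(q,\delta)\sim\frac{q\delta^2}{2(1-q)},
$$
uniformly for $q$ in compact subsets of $(0,1)$. By (5), $V(0,R)-V(L,R)\sim\rho\sqrt{2p(1-p)nL}$ when $0<L=o(n)$. Theorem 1 concludes the proof, since $\varepsilon=O(\ln n)=o(\ln K)$. ∎

## Appendix B. Proofs of Theorems 4 and 5

In this appendix $X\sim N(0,I_P)$.

### B.1. Proof of Theorem 4

**Lower bound.** For $i\le n$, let $\hat X_i=\sigma_iY_i/(1+\sigma_i^2)$. Under the true law, $\mathbb E(X_i-\hat X_i)^2=1-\rho_i^2$. Fix $\beta\ge0$, put $\omega_i=1/(1+\beta(1-\rho_i^2))$, and define
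$$
\Phi=\frac12\sum_{i=1}^n\Big[(1-\omega_i)X_i^2-\beta\omega_i(X_i-\hat X_i)^2\Big].
$$
Under the true law, $\mathbb E\Phi=0$.

Now let $Y$ be generated by one expert of rank at most $R$. There is an orthogonal projection $\Pi$ of rank $n-R$ such that the image $\chi$ of $(\sqrt{\omega_i}\hat X_i)_i$ under $\Pi$ is independent of $X$. The change of variables $U_i=\sqrt{\omega_i}X_i$ gives
$$
\mathbb Ee^\Phi\le\prod_i\omega_i^{-1/2}\ \mathbb E\,e^{-\beta|\Pi U-\chi|^2/2}\le\prod_i\omega_i^{-1/2}\,(1+\beta)^{-(n-R)/2},
$$
where $U\sim N(0,I_n)$ is independent of $\chi$. When the weights are constant, the same bound holds for a mixture of such experts.

Apply (11) and put $a=1/(1+\beta)$. Every $s\in\mathcal S_0(K,R)$ satisfies
$$
\mathrm{KL}(s_0,s)\ge\frac12\Big[R\ln a-\sum_i\ln(1-\rho_i^2+a\rho_i^2)\Big],\qquad0<a\le1. \tag{12}
$$
Let $p_i=a\rho_i^2/(1-\rho_i^2+a\rho_i^2)\le\rho_i^2$. If $0<R<\sum_i\rho_i^2$, choose $a$ so that $\sum_ip_i=R$. The right side of (12) then equals $\frac12\sum_i\mathrm{kl}(p_i\|\rho_i^2)\ge V_0(R)$. If $R=0$, let $a\to0$. In the remaining case $V_0(R)=0$.

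**Upper bound.** The following lemma, proved in Appendix C.3, imitates additive noise by a random projection.

**Lemma 9** *Let $X\sim N(0,I_b)$ and $Y=\sigma X+\zeta$, with independent $\zeta\sim N(0,I_b)$. Let $\rho^2=\sigma^2/(1+\sigma^2)$, and let $j$ be an integer with $0\le j\le\rho^2b$. Some finite mixture with constant weights, of affine Gaussian experts of rank at most $j$, has loss at most*
$$
\tfrac b2\,\mathrm{kl}(j/b\,\|\,\rho^2)+C\ln(eb).
$$

With $\mathsf h$ the binary entropy, we have
$$
\mathrm{kl}(p\|\rho^2)=-\mathsf h(p)-p\ln\sigma^2+\ln(1+\sigma^2). \tag{13}
$$
Choose a minimizer for $V_0(R)$ that is constant on groups of equal correlations. In a group of size $b$ with value $p$, take $j=\lfloor pb\rfloor$. By (13) and the subadditivity of $\mathsf h$, this rounding increases $b\,\mathrm{kl}$ by at most $C\ln(eb)$.

Take the product of the mixtures given by Lemma 9 and the true density of $(y_i)_{i>n}$. It has constant weights, rank at most $R$, and loss at most $V_0(R)+CM\ln(en)$. Finally, (13) shows that raising each $z_i$ by at most $\eta$ raises $V_0$ by at most $n\eta$. Step 3 of Appendix A.2 then gives the other form of $\varepsilon$. ∎

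### B.2. Proof of Theorem 5

(a) Use the true Gaussian law for the first $R$ pairs. Apply Lemma 8 with $j=0$ and $\delta=z$ to each group of the remaining pairs. All components of the product have the same covariance, so the quadratic terms cancel in the softmax. Steps 2 and 3 of Appendix A.2 give the claim.

(b) We use two standard facts about a probability measure $\nu=e^{-U}dx$ with $\nabla^2U\succeq I$. First, $\operatorname{Cov}\nu\preceq I$ (Brascamp and Lieb, 1976). Second, the quadratic Wasserstein distance satisfies $W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\nu)$ for all $\mu$ (Otto and Villani, 2000).

Let $s\in\mathcal S_1(K,R)$, and follow Appendix A.1 with all $t_i=t$. For expert $k$, the canonical pairs can be taken to be the coordinates of $(A_k\tilde X,A_k\tilde Y)$, so that $y_{kj}'=z+t$. Let $X''\in\mathbb R^R$ be the coordinates of $(X_1,\dots,X_n)$ along an orthonormal basis of $\ker A_k$. Under $N(0,\Gamma_t)$, it has law $N(0,cI_R)$ and is independent of the pairs. Define $\alpha_k>0$ by
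$$
R\alpha_k^2=\operatorname{tr}\operatorname{Cov}(X''\mid Z=k).
$$

The term $\mathrm{KL}(\mu_{X''}\|\nu_{X''})$ of Lemma 7, which we discarded earlier, is at least
$$
\frac R2\Big(\frac{\alpha_k^2}c-1-\ln\frac{\alpha_k^2}c\Big)\ge\frac R{2c}\big(\sqrt c-\alpha_k\big)^2 .
$$

We also keep the first term of (8). An affine softmax gate $g_k$ is log-concave, so the two facts apply to the probability measure $\nu_k\propto g_kP_X$. Under $\nu_k$, the total variance of $X''$ is at most $R$. Hence $W_2(P_{X\mid k},\nu_k)\ge\sqrt R\,(\alpha_k-1)_+$, and
$$
\mathrm{KL}(P_{XZ}\|P_Xg)\ge\sum_k\pi_k\,\mathrm{KL}(P_{X\mid k}\|\nu_k)\ge\frac R2\sum_k\pi_k(\alpha_k-1)_+^2 .
$$

Adding (8) and $\lambda$ times (9), we obtain
$$
\begin{aligned}
\kappa+\lambda\big(L+n\Lambda(t)\big)\ \ge\ &nq\min_w\big\{\Lambda(w)+\lambda\Lambda(z+t-w)\big\}\\
&+\frac R2\min_\alpha\Big\{(\alpha-1)_+^2+\frac\lambda c(\sqrt c-\alpha)^2\Big\}.
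\end{aligned}
$$
By the choice of $\lambda$, the first minimum is attained at $w=z-\delta$. The second equals $\lambda(\sqrt c-1)^2/(c+\lambda)$. By concavity in (7), $t$ is the maximizer in (3), so $L+n\Lambda(t)=nq\Lambda(t+\delta)$. Cancelling this term and using (5) proves the claim. ∎

## Appendix C. Lemma proofs

We use Stirling's formula in the following form, for integers $1\le j\le b-1$:
$$
\Big|\ln\mathrm B\Big(\frac j2,\frac{b-j}2\Big)+\frac b2\,\mathsf h(j/b)\Big|\le C\ln(eb). \tag{14}
$$
If $\Pi$ is a uniformly random orthogonal projection of rank $j$ in $\mathbb R^b$ and $o$ is a unit vector, then $|\Pi o|^2$ has the law $\mathrm{Beta}(j/2,(b-j)/2)$.

### C.1. Proof of Lemma 7

Let $\mathcal F_j$ consist of $X''$ and the first $j-1$ pairs. Let $\tanh w_j$ be the correlation of $(X_j',Y_j')$ given $\mathcal F_j$ under $\mu$. By the chain rule,
$$
I_\mu(X'',X';Y')\ge\sum_jI_\mu(X_j';Y'\mid X'',X_1',\dots,X_{j-1}')\ge\sum_jI_\mu(X_j';Y_j'\mid\mathcal F_j)=\sum_j\Lambda(w_j).
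$$

Rescale the coordinates so that pair $j$ has covariance $H(y_j')$ under $\nu$. Its conditional covariance under $\mu$ can be written as
$$
\theta\begin{pmatrix}a\cosh w_j&\sinh w_j\\ \sinh w_j&a^{-1}\cosh w_j\end{pmatrix},\qquad\theta,a>0 .
$$
Dropping the contribution of the conditional mean, the conditional divergence of this pair is at least
$$
\theta\Big(\frac{a+a^{-1}}2\cosh w_j\cosh y_j'-\sinh w_j\sinh y_j'\Big)-1-\ln\theta\ \ge\ \theta\cosh(y_j'-w_j)-1-\ln\theta .
$$
The minimum of the right side over $\theta$ is $\Lambda(y_j'-w_j)$. The chain rule for relative entropy completes the proof. ∎

### C.2. Proof of Lemma 8

If $j\ge b-1$, take one centered Gaussian, with covariance $H(z)$ on $j$ pairs and $\cosh(z)I_2$ on the remaining pair, if there is one. Its cross-entropy is at most $b\ln(2\pi e)+\Lambda(z)$, which suffices.

From now on, let $j\le b-2$, $p=j/b$ and $r=r(q,\delta)$. Note that $\mathbb E|S_\pm|^2=be^{\pm z}$. Let $(o_1,o_2)$ be the Gram–Schmidt orthonormalization of $(S_+,S_-)$.

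**Step 1: Reduction to one random component.** We shall construct numbers $\theta_\pm>0$ and a random Gaussian density $f_1$, independent of the data and with the required rank. It will satisfy
$$
-\ln f_1=b\ln(2\pi)-br+bq\Lambda(z-\delta)+\tfrac12T_1, \tag{15}
$$
where $T_1$ is its squared Mahalanobis distance and
$$
0\le T_1\le C\big(b+|S_+|^2+|S_-|^2\big). \tag{16}
$$
Put $\tau=(e^z\theta_++e^{-z}\theta_-)/2$. For each fixed value of $(S_+,S_-)$, we shall define an event on which $f_1$ is called *good*, with
$$
\mathbb P(\text{good})\ge(eb)^{-C}e^{-br},\qquad
\mathbb E[T_1\mid\text{good}]\le\sum_\pm\Big(pe^{\mp z}+\frac{q\theta_\pm}\tau\Big)|S_\pm|^2+C\xi. \tag{17}
$$

Granting this, take $K'=\lceil(eb)^Ce^{br}\ln b\rceil$ independent copies of $f_1$, and let $f$ be their average. The probability that none is good is at most $1/b$. Let $k^*$ be the first good index, or $1$ if there is none.

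The second bound in (17) has expectation $2b+C\mathbb E\xi$ over the data. With (16), this gives $\mathbb ET_{k^*}\le2b+C\mathbb E\xi+C$. Since $-\ln f\le\ln K'-\ln f_{k^*}$, equation (15) proves the lemma on average over the copies, and hence for some realization.

**Step 2: The component when $j\ge1$.** As $q<1$, the supremum in (3) is attained at some $t\ge0$ with $\tanh t=q\tanh(t+\delta)$. Put
$$
a_\pm=\frac1{1\mp\tanh t},\qquad
\theta_\pm=\frac{1\mp\tanh(t+\delta)}{1\mp\tanh t}=\frac{e^{\mp\delta}\cosh t}{\cosh(t+\delta)} .
$$
Direct substitution gives
$$
pa_\pm+q\theta_\pm=1,\qquad(a_+a_-)^{p/2}(\theta_+\theta_-)^{q/2}=e^{-r},\qquad\tau=\sqrt{\theta_+\theta_-}\,\cosh(z-\delta). \tag{18}
$$
We have $\theta_+\le1\le a_+$ and $\frac12\le a_-\le1\le\theta_-$. Since $\delta\le z$, it follows that
$$
e^za_+\ge e^z\theta_+\ge\tau\ge e^{-z}\theta_-\ge e^{-z}a_-\ge e^{-z}/2. \tag{19}
$$

Let $\Pi$ be a uniformly random projection of rank $j$. Under $f_1$, let $S_+$ and $S_-$ be independent and centered, with covariances
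$$
e^{\pm z}a_\pm\Pi+\tau(I-\Pi).
$$
The cross-covariance of $\tilde X$ and $\tilde Y$ is half the difference of these matrices, which is a multiple of $\Pi$. Equations (15) and (16) follow from (18) and (19), with
$$
T_1=\sum_\pm\Big[\frac{|S_\pm|^2}\tau+\Big(\frac{e^{\mp z}}{a_\pm}-\frac1\tau\Big)|\Pi S_\pm|^2\Big].
$$

Call $f_1$ good if
$$
|\Pi o_1|^2\ge pa_+\qquad\text{and}\qquad|\Pi o_2|^2\le pa_- .
$$
On this event, $|\Pi S_+|^2\ge pa_+|S_+|^2$. Conjugating $\Pi$ by the reflection $o_2\mapsto-o_2$ preserves both its law and the event, so $\langle o_1,\Pi o_2\rangle$ has conditional mean zero. Therefore
$$
\mathbb E\big[|\Pi S_-|^2\mid\text{good}\big]\le\langle S_-,o_1\rangle^2+pa_-|S_-|^2 .
$$
By (19), the coefficient of $|\Pi S_+|^2$ in $T_1$ is nonpositive, and that of $|\Pi S_-|^2$ lies in $[0,2e^z]$. Using $1-pa_\pm=q\theta_\pm$, we obtain the second bound in (17).

**Step 3: The probability of a good component.** Project the range of $\Pi$ onto $o_1^\perp$, and let $\Pi'$ be the orthogonal projection onto the image. By invariance under the orthogonal maps that fix $o_1$, the projection $\Pi'$ is uniform of rank $j$ in $o_1^\perp$ and independent of $|\Pi o_1|$. Moreover, $|\Pi o_2|\le|\Pi'o_2|$. Indeed, projecting a vector onto $o_1^\perp$ preserves its inner product with $o_2$ and does not increase its norm. Hence
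$$
\mathbb P(\text{good})\ge\mathbb P\Big\{\mathrm{Beta}\Big(\frac j2,\frac{b-j}2\Big)\ge pa_+\Big\}\ \mathbb P\Big\{\mathrm{Beta}\Big(\frac j2,\frac{b-1-j}2\Big)\le pa_-\Big\}.
$$

Each tail of $\mathrm{Beta}(\alpha,\beta)$ at $x\in(0,1)$ has probability at least
$$
\frac{x^\alpha(1-x)^\beta}{(\alpha+\beta)\,\mathrm B(\alpha,\beta)} .
$$
For the upper tail, use $v^{\alpha-1}\ge x^\alpha$ on $[x,1]$ and integrate. The lower tail is symmetric. We also have
$$
\mathrm B\Big(\frac j2,\frac{b-1-j}2\Big)=\frac{b-1}{b-1-j}\,\mathrm B\Big(\frac j2,\frac{b+1-j}2\Big)\le b\,\mathrm B\Big(\frac j2,\frac{b-j}2\Big).
$$
With (14) and (18), these bounds give
$$
\mathbb P(\text{good})\ge(eb)^{-C}(a_+a_-)^{j/2}(\theta_+\theta_-)^{(b-j)/2}=(eb)^{-C}e^{-br}.
$$

**Step 4: The component when $j=0$.** Here $r=\delta$. Take $\theta_+=e^{-2\delta}$ and $\theta_-=1$, so that $\tau=e^{-\delta}\cosh(z-\delta)\ge e^{-z}$. Let $\omega$ be uniform on the unit sphere, and put $m=\sqrt{be^z(1-\theta_+)}\,\omega$. Under $f_1$, let $S_+\sim N(m,\tau I)$ and $S_-\sim N(0,\tau I)$ be independent. The covariance of $f_1$ is $\tau I_{2b}$, and (15) and (16) hold.

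Call $f_1$ good if $\langle\omega,o_1\rangle\ge\sqrt{1-\theta_+}$. Then
$$
|S_+-m|^2\le\theta_+|S_+|^2+(1-\theta_+)\big(|S_+|-\sqrt{be^z}\big)^2,
$$
which gives the second bound in (17). Finally,
$$
\mathbb P(\text{good})=\frac{1}{2\,\mathrm B(\frac12,\frac{b-1}2)}\int_{1-\theta_+}^1x^{-1/2}(1-x)^{(b-3)/2}\,dx\ge\frac{\theta_+^{(b-1)/2}}{\pi(b-1)}\ge\frac{e^{-b\delta}}{\pi b}.\qquad∎
$$

### C.3. Proof of Lemma 9

If $j=0$, the single expert $N(0,(1+\sigma^2)I)$ has loss $\frac b2\mathrm{kl}(0\|\rho^2)$. Otherwise $1\le j\le b-1$.

**Step 1: A continuous mixture.** Let $\Pi$ be a uniformly random projection of rank $j$. Independently, let $\gamma=\pm e^\ell$, where the sign is uniform and $\ell$ is independent of it with density $\frac12e^{-|\ell|}$. Let $s_*(\cdot\mid x)$ be the law of $\gamma\Pi x$, for $x\ne0$.

The direction $\omega$ of $\gamma\Pi x$ has a law that is invariant under a change of sign and under the orthogonal maps that fix $x$. Its squared cosine with $x$ has law $\mathrm{Beta}(j/2,(b-j)/2)$. For a uniform direction, this law would be $\mathrm{Beta}(1/2,(b-1)/2)$. The logarithm of the norm of $\gamma\Pi x$ is $\ell+\ln|\langle x,\omega\rangle|$. Writing $T=\langle x,y\rangle^2/(|x|^2|y|^2)$, we obtain the density
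$$
s_*(y\mid x)=\frac1{|\mathbb S^{b-1}|\,|y|^b}\ \frac{\mathrm B(\frac12,\frac{b-1}2)}{\mathrm B(\frac j2,\frac{b-j}2)}\Big(\frac T{1-T}\Big)^{\frac{j-1}2}\ \frac12\exp\Big(-\Big|\ln\frac{|y|^2}{|\langle x,y\rangle|}\Big|\Big). \tag{20}
$$

**Step 2: Its loss.** Under the true law, $\langle X,Y\rangle=|X|(\sigma|X|+\zeta_1)$ and
$$
\frac T{1-T}=\frac{(\sigma|X|+\zeta_1)^2}{\chi^2_{b-1}},
$$
where $\zeta_1$ is standard normal, $\chi^2_{b-1}$ is a chi-squared variable, and both are independent of $X$.

For all $a>0$, we claim that
$$
\mathbb E\ln(1+\zeta_1/a)^2=\mathbb E\ln|1-\zeta_1^2/a^2|\ge-C/a^2 .
$$
The equality follows from symmetry. For the inequality, $\ln|1-v|$ is at least $-2v$ for $0\le v\le1/2$ and nonnegative for $v\ge2$. The remaining range contributes at most $Cae^{-a^2/4}$ in absolute value, because the logarithmic singularity is integrable.

If $j\ge2$, then $b\ge3$. Take $a=\sigma|X|$, and use $\mathbb E|X|^{-2}=1/(b-2)$, $\mathbb E\ln\chi_b^2\ge\mathbb E\ln\chi^2_{b-1}$ and $j\le\sigma^2b$. This gives
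$$
\frac{j-1}2\,\mathbb E\ln\frac T{1-T}\ge\frac{j-1}2\ln\sigma^2-C\ge\frac j2\ln\sigma^2-C .
$$
The same bound is trivial for $j=1$.

For the other factors of (20), Jensen's inequality and Stirling's formula give
$$
\ln|\mathbb S^{b-1}|+b\,\mathbb E\ln|Y|\le\frac b2\ln\big(2\pi e(1+\sigma^2)\big)+C\ln(eb).
$$
The variables $\ln|Y|$, $\ln|X|$ and $\ln\big|\sigma|X|+\zeta_1\big|$ have expected absolute value at most $C\ln(eb)$, which controls the last factor. Subtracting $h(Y\mid X)=\frac b2\ln(2\pi e)$ and using (13) and (14), we get
$$
\mathrm{KL}(s_0,s_*)\le\frac b2\,\mathrm{kl}(j/b\,\|\,\rho^2)+C\ln(eb).
$$

**Step 3: Passing to a finite mixture.** Let $s_\tau(y\mid x)=\mathbb E_{\gamma,\Pi}\,\phi(y;\gamma\Pi x,\tau I)$. This is the convolution of $s_*$ with $N(0,\tau I)$, so it converges to $s_*$ almost everywhere as $\tau\to0$. For fixed $\tau$, the strong law of large numbers and Fubini's theorem show that $s_\tau$ is an almost everywhere limit of finite uniform mixtures of the experts $\phi(y;\gamma\Pi x,\tau I)$.

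Average each of these densities with the rank-zero expert $\phi_0(y)=\phi(y;0,I)$. The negative logarithm of the average is bounded above by the integrable function $-\ln(\phi_0/2)$. Applying the reverse Fatou lemma to the two limits shows that the infimum of the loss over finite mixtures is at most
$$
\mathrm{KL}\big(s_0,(s_*+\phi_0)/2\big)\le\mathrm{KL}(s_0,s_*)+\ln2 .
$$
Enlarging $C$ completes the proof. ∎
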